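# The Minimax Risk of Relative Regression on Every Compact Riemannian Manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax uniform error in estimating the relative regression function $r=\mathbb E[Y^{-1}|X]/\mathbb E[Y^{-2}|X]$ on an arbitrary compact connected Riemannian manifold without boundary. The result holds for every sample size, up to constants that do not depend on the manifold. Smoothness of any order is measured with the Laplacian and is required of $r$ only. We assume that $r$ and the design-weighted second inverse moment are bounded above and below, and that the weighted fourth inverse moment is bounded. Nothing is assumed about dimension, curvature, injectivity radius or volume growth. The risk is governed by one invariant: the number of disjoint sets of a given volume that retain Brownian motion for a given mean time. It is attained by an explicit iterated kernel estimator, which uses the manifold and the parameters of the model but not the design density. As consequences, we characterize the families of manifolds on which the classical pointwise rate holds uniformly. We also show that the round sphere is, up to a dimension-free constant, the hardest manifold with Ricci curvature at least $d-1$, and that a small injectivity radius can either speed up estimation or make it impossible.

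**Keywords**— Riemannian manifolds, Relative regression, Minimax risk, Mean exit time, Injectivity radius.

## 1 Introduction

Nonparametric regression predicts a response by averaging over nearby covariates, and its accuracy is a compromise between the width of a neighbourhood and the number of observations inside it. In $\mathbb R^d$ this leads to the uniform rate $(\log n/n)^{s/(2s+d)}$ for functions of smoothness $s$, see [Stone, 1982]. A fixed manifold looks Euclidean at small scales, so the same rate holds there in the limit. This limit says little about a given sample size, because the Euclidean scale may lie far below the one that the sample can resolve.

Many authors have studied estimation on manifolds. [Pelletier, 2006] introduced a kernel regression estimator corrected by the volume density. [Bickel and Li, 2007] showed that local polynomials adapt to the intrinsic dimension. [Bubenik et al., 2010] studied the asymptotic minimax risk in the uniform norm on a fixed compact manifold. [Castillo et al., 2014] and [Cleanthous et al., 2020] defined smoothness through the Laplacian and obtained rates under volume regularity and Gaussian heat kernel bounds. More recent bounds are due to [McRae et al., 2020], [Tang and Yang, 2025], [Bae and Polonik, 2026] and [Im and Jeon, 2026]. In these works the geometry is either fixed or controlled by regularity constants that enter the bounds.

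For positive responses, [Park and Stefanski, 1998] identified the best predictor under the mean squared relative error, and [Jones et al., 2008] estimated it by kernel smoothing. [Khardani and Samir, 2020] carried this estimator to manifolds and gave the uniform rate $(\log n/n)^{2/(4+d)}$. Their bandwidth must lie below the injectivity radius and the curvature scale. They close by speculating on the effect of a small injectivity radius, and they expect their conclusions to extend to other geometries. This raises the question of which geometric quantity actually determines the attainable accuracy.

In this paper we answer that question. Let $\mathcal N(\tau,v)$ be the largest number of disjoint open sets of normalized volume at most $v$, each containing a point from which Brownian motion needs mean time at least $\tau$ to leave. Suppose that $r$ has smoothness $s$ with constant $L$, in the sense of the Laplacian, and that the bounds H1 and H2 of Section 3 hold. We prove that on every compact connected manifold without boundary the minimax uniform relative error is of order

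$$\Lambda_n=\sup_{\tau,v>0}\ \min\left\{1,\ L\tau^{s/2},\ \sqrt{\frac{\log(1+\mathcal N(\tau,v))}{nv}}\right\}. \tag{1}$$

The constants depend on $s$ and on the bounds in H1 and H2, but not on the manifold, its dimension, $L$ or $n$. To our knowledge no such characterization was available, even for the ordinary conditional mean, which our proof also covers.

The upper bound is the main difficulty. Without volume doubling there is no uniform covering estimate for the kernels, and there is no uniform local polynomial approximation with which to correct for a rough design. We truncate the resolvent kernel at one of its own quantiles, show that the resulting local volumes are controlled by $\mathcal N$, and use a contracting iteration to restore the truncated mass and remove the effect of the design.

Several ingredients have predecessors. Repeated smoothing of residuals is kernel boosting [Di Marzio and Taylor, 2008]. Setting mass aside and diffusing it again recalls the filling scheme of [Rost, 1971]. Clipping the scores is in the spirit of [Catoni, 2012]. Extracting disjoint sets from localized functions resembles the higher-order Cheeger inequalities of [Lee et al., 2014]. Uniform rates for inhomogeneous designs on the line were studied by [Gaïffas, 2009]. For Gaussian linear models, [Donoho, 1994] expresses pointwise minimax risks over convex classes through a modulus of continuity. That theory does not evaluate the modulus geometrically.

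Section 2 contains the geometric background and defines the estimator. Section 3 states the assumptions and the main results, and Section 4 applies them to particular geometries. All proofs are in Section 5.

## 2 Preliminaries and estimators

### 2.1 Geometric background

Throughout, $(\mathcal M,g)$ is a smooth compact connected Riemannian manifold of dimension $d$ without boundary. Its volume measure, normalized to total mass one, is $\mu$, and $|A|=\mu(A)$. Let $\Delta$ be the Laplace–Beltrami operator, $P_u=e^{u\Delta}$ the heat semigroup, and $(Z_u)$ the Brownian motion generated by $\Delta$, with law $\mathbb P_p$ when started at $p$. For an open set $\Omega$, put $\sigma_\Omega=\inf\{u\ge0:Z_u\notin\Omega\}$.

We call an open set $\Omega$ a *$(\tau,v)$-trap* if

$$|\Omega|\le v\qquad\text{and}\qquad\sup_p\mathbb E_p\,\sigma_\Omega\ge\tau .$$

Thus $\mathcal N(\tau,v)$ is the largest number of pairwise disjoint $(\tau,v)$-traps. Let $T(v)$ be the supremum of the $\tau$ for which a $(\tau,v)$-trap exists. Since $\mathcal M$ is a $(\tau,1)$-trap for every $\tau$, we have $T(1)=\infty$.

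The resolvent

$$G_t=(I-t\Delta)^{-1}=\int_0^\infty e^{-u}P_{tu}\,du$$

has a symmetric Markov kernel $G_t(p,q)$ with respect to $\mu$. It maps bounded Borel functions to continuous functions. Resolvents commute and satisfy

$$(I-G_w)\,G_t=\frac wt\,G_w\,(I-G_t). \tag{2}$$

If $z=G_t\phi$ with $\phi$ bounded and Borel, and $\sigma$ is a stopping time of finite mean, Dynkin's formula [Rogers and Williams, 2000, Chapter III] gives

$$\mathbb E_p\,z(Z_\sigma)-z(p)=\frac1t\,\mathbb E_p\int_0^\sigma(z-\phi)(Z_u)\,du. \tag{3}$$

For a signed kernel $H$, we write $\|H\|$ for its norm on bounded Borel functions. This equals $\sup_p\int|H(p,q)|\,\mu(dq)$.

Let $s,L>0$ and $m=\lceil s/2\rceil$. The class $\Sigma(s,L)$ consists of the continuous functions $r$ such that

$$\|(I-G_t)^m r\|_\infty\le L\,t^{s/2}\qquad\text{for all }t>0 .$$

For $r\in C^{2m}$ we have $(I-G_t)^mr=(-t)^mG_t^m\Delta^mr$. Hence, for such $r$ and $s=2m$, the condition says exactly that $\|\Delta^mr\|_\infty\le L$. For other $s$ it is the resolvent description of the Hölder–Zygmund space of order $s$, see [Triebel, 1992]. We do not use this last identification.

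### 2.2 Model and the estimator

Let $(X_i,Y_i)_{i\le n}$ be independent copies of $(X,Y)\in\mathcal M\times(0,\infty)$, where $X$ has density $f$ with respect to $\mu$. Put

$$\psi_\ell(p)=f(p)\,\mathbb E[Y^{-\ell}|X=p],\qquad r=\psi_1/\psi_2 .$$

The function $r$ minimizes the mean squared relative error $\mathbb E[(1-r(X)/Y)^2]$.

**The kernel.** Fix $t>0$ and $0<\theta\le1/4$. Define the *local volume* $V_t(p)$ by

$$\frac1{V_t(p)}=\inf\Big\{\lambda>0:\ \int G_t(p,q)\,\mathbf 1\{G_t(p,q)>\lambda\}\,\mu(dq)\le\theta\Big\}.$$

The integral is nonincreasing and right-continuous in $\lambda$, is at least $1-\lambda$, and tends to zero as $\lambda\to\infty$. So $V_t$ is a positive finite Borel function. Put

$$K(p,q)=G_t(p,q)\,\mathbf 1\{G_t(p,q)\le1/V_t(p)\},\qquad A_p=\{q:G_t(p,q)\ge1/V_t(p)\}.$$

The definition and Markov's inequality give

$$0\le K(p,q)\le\frac1{V_t(p)},\qquad\|K\|\le1,\qquad\|G_t-K\|\le\theta, \tag{4}$$

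$$|A_p|\le V_t(p),\qquad G_t\mathbf 1_{A_p}(p)\ge\theta. \tag{5}$$

**The estimator.** It depends on $s$, $L$, a constant $a\ge4$ and a target accuracy $\delta\ge n^{-1/2}$. Set

$$\theta=\frac1{8a^2},\qquad b=\frac{16}\theta,\qquad\varrho=1-4\theta,\qquad t=b\Big(\frac\delta L\Big)^{2/s},\qquad t'=\frac{2^mt}\theta,$$

and

$$S=I-(I-G_t)(I-G_{t'})^{m-1},\qquad D=S-K .$$

If $\delta>4\theta$, let $r_n\equiv1$. Otherwise put $J=\lceil\log\delta/\log\varrho\rceil$ and take disjoint batches $I_1,\dots,I_J$ of observations, of sizes

$$n_j=\lfloor4\theta\varrho^{J-j}n\rfloor .$$

These sizes sum to at most $n$. Also $4\theta\varrho^{J-1}n\ge4\theta\delta n\ge1$, so $n_j\ge2\theta\varrho^{J-j}n$. Put $\delta_j=\delta\sqrt{n/n_j}$.

Start from $\hat r_0\equiv1$. At step $j$, for $i\in I_j$, let $W_i$ be the relative residual $Y_i^{-1}-\hat r_{j-1}(X_i)Y_i^{-2}$, clipped to $[-1/\delta_j,1/\delta_j]$. Define

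$$\tilde r_j=S\hat r_{j-1}+\frac1{a\,n_j}\sum_{i\in I_j}K(\cdot,X_i)\,W_i,\qquad\hat r_j=\Pi\big(K\tilde r_j+D\hat r_{j-1}\big), \tag{6}$$

where $\Pi$ clips values to $[1/a,a]$. The estimator is $r_n=\hat r_J$.

The first formula in (6) is a smoothed gradient step for the relative squared loss. The second averages once more, which removes large errors confined to sets of small volume.

## 3 Assumptions and main results

Fix $s>0$, $L>0$ and $a\ge4$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $s$ and $a$, and $\asymp$ denotes inequalities in both directions with such constants.

**Assumption H1.** Almost everywhere, $a^{-1}\le\psi_2\le a$ and $\psi_4\le a$.

**Assumption H2.** The function $r$ has a version in $\Sigma(s,L)$ with $a^{-1}\le r\le a$.

Let $\mathcal P$ be the set of laws satisfying H1 and H2. The minimax uniform and pointwise risks are

$$R_n=\inf_{\hat r}\sup_{\mathcal P}\Big(\mathbb E\sup_{p}\Big|\frac{\hat r(p)}{r(p)}-1\Big|^2\Big)^{1/2},\qquad R_n^0=\inf_{\hat r}\sup_{\mathcal P}\sup_p\Big(\mathbb E\Big|\frac{\hat r(p)}{r(p)}-1\Big|^2\Big)^{1/2}.$$

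Estimators are jointly Borel in $p$ and the data, so the suprema are measurable after completion.

### Discussion of the assumptions.

Neither assumption restricts the manifold. The design density and the conditional moments need not be continuous, and $Y$ need not be bounded away from zero. A function with Hessian bounded by $L$ belongs to $\Sigma(2,dL)$, so our upper bounds cover the usual twice differentiable case on every manifold. We prove matching lower bounds for that smaller class only under a curvature bound, in Corollary 4.3. The estimator requires knowledge of $\mathcal M$, $s$, $L$ and $a$. We do not treat adaptation to these parameters.

**Theorem 3.1** *For every compact connected manifold $\mathcal M$ without boundary and every $n\ge1$, with $\Lambda_n$ as in (1),*

$$c\,\Lambda_n\le R_n\le C\,\Lambda_n .$$

*The upper bound is attained by $r_n$ with $\delta=2\Lambda_n$.*

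For the pointwise risk, only the existence of traps matters, not their number.

**Theorem 3.2** *In the same setting, let*

$$\Lambda_n^0=\sup_{0<v\le1}\min\big\{1,\ L\,T(v)^{s/2},\ (nv)^{-1/2}\big\}.$$

*Then $c\,\Lambda_n^0\le R_n^0\le C\,\Lambda_n^0$. The upper bound is attained by $r_n$ with $\delta=2\Lambda_n^0$.*

The next result identifies the geometric condition behind the classical rate. It is an inequality of Saint-Venant type.

**Corollary 3.3** *Let $\nu>0$ and let $\mathfrak M$ be any family of manifolds as above. The following are equivalent.*

*(i) There is $C_1$ such that, for all $\mathcal M\in\mathfrak M$, $n\ge1$ and $L>0$,*

$$R_n^0\le C_1\big(L^{\nu/(2s+\nu)}n^{-s/(2s+\nu)}+n^{-1/2}\big).$$

*(ii) There are $C_2>0$ and $v_0\in(0,1)$ such that $T(v)\le C_2v^{2/\nu}$ for all $\mathcal M\in\mathfrak M$ and $v\le v_0$.*

**Remark 3.4** Both theorems also hold for the conditional mean $r=\mathbb E[Y|X]$, with H1 replaced by $a^{-1}\le f\le a$ and $\mathbb E[Y^2|X]\le a$. In the upper bound, use the residual $Y_i-\hat r_{j-1}(X_i)$ and replace $\psi_2$ by $f$; the relations (11) below remain valid. In Lemma 5, use the base value $3/2$ and $\pi=2-r$.

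## 4 Applications

### 4.1 Homogeneous spaces and the sphere

Many covariates take values in spheres, rotation groups, Stiefel manifolds or Grassmannians. On such spaces, (1) reduces to a familiar compromise between bias and variance. Put

$$\chi(v)=\sqrt{\frac{\log(1+1/v)}{nv}},\qquad\bar\Lambda_n=\min\Big\{1,\ \inf_{0<v\le1}\max\big\{L\,T(v)^{s/2},\ \chi(v)\big\}\Big\}.$$

**Corollary 4.1** *On every $\mathcal M$ we have $R_n\le C\bar\Lambda_n$. If the isometry group of $\mathcal M$ acts transitively, then $R_n\asymp\bar\Lambda_n$.*

Let $v_d(\vartheta)$ be the normalized volume of a cap of radius $\vartheta$ in the unit sphere $\mathbb S^d$.

**Corollary 4.2** *Let $d\ge2$. On $\mathbb S^d$, for $0<\vartheta<\pi$,*

$$T\big(v_d(\vartheta)\big)=\int_0^\vartheta\frac{v_d(\alpha)}{v_d'(\alpha)}\,d\alpha .$$

*Moreover, every $d$-dimensional $\mathcal M$ with $\mathrm{Ric}\ge(d-1)g$ satisfies*

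$$R_n(\mathcal M)\le C\,R_n(\mathbb S^d)\qquad\text{for all }n\text{ and }L .$$

The constants in both corollaries are independent of $d$. Together they give the risk on the sphere even when the dimension grows with the sample size.

### 4.2 Small injectivity radius

Let $\mathcal B(h,v)$ be the largest number of disjoint open geodesic balls of radius $h$, each of normalized volume at most $v$.

**Corollary 4.3** *(i) Suppose that $\mathrm{Ric}\ge-(d-1)\kappa g$ with $\kappa\ge0$, and that $L\ge\kappa^{s/2}$. Then, with constants depending only on $s$, $a$ and $d$,*

$$R_n\asymp\sup_{0<h\le\kappa^{-1/2},\ v>0}\ \min\left\{1,\ Lh^s,\ \sqrt{\frac{\log(1+\mathcal B(h,v))}{nv}}\right\}. \tag{7}$$

*When $\kappa=0$, all $h>0$ are allowed.*

*(ii) Suppose that all sectional curvatures lie in $[-\kappa,\kappa]$, that $s=2$ and that $L\ge\kappa$. Then (7) remains true when $\Sigma(2,L)$ is replaced by the class of $C^2$ functions whose Hessian has operator norm at most $L$.*

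On a fixed manifold, small balls have volume of order $h^d$, and (7) gives $(\log n/n)^{s/(2s+d)}$. In particular the rate of [Khardani and Samir, 2020] is optimal in that limit. The next two examples, both with $L=1$, show what happens before the limit is reached.

**Thin tori.** Let $\mathcal M=(\mathbb R/\mathbb Z)\times(\mathbb R/\iota\mathbb Z)$ with $0<\iota\le1$. A ball of radius $h\le1$ has normalized volume $w(h)\asymp h\min\{1,h/\iota\}$, and a maximal packing has of order $1/w(h)$ balls. Solving $nh^{2s}w(h)\asymp\log(2/h)$ in (7) gives, uniformly in $\iota$ and $n\ge2$,

$$R_n\asymp\Big(\frac{\log n}n\Big)^{s/(2s+1)}+\Big(\frac{\iota\log n}n\Big)^{s/(2s+2)} .$$

Here a small injectivity radius improves the rate. A kernel confined to the injectivity radius cannot benefit: under a uniform design it sees only of order $n\iota$ observations on average.

**Hyperbolic surfaces.** Let $\mathcal M$ have genus two, curvature $-1$ and a closed geodesic of length $\iota$. A ball of radius $h\le1$ centred on this geodesic has area at most $2\iota\sinh h$, and the total area is $4\pi$. Hence $\mathcal B(h,\iota h)\ge1$, and (7) gives

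$$R_n\ge c\min\big\{1,\ (n\iota)^{-s/(2s+1)}\big\}.$$

Along a sequence of such surfaces, no estimator is uniformly consistent over $\mathcal P$ unless $n\iota\to\infty$.

By part (ii), both conclusions also hold for functions with bounded Hessian.

## 5 Proofs and auxiliary results

We first state five lemmas, which are proved in Section 5.1. The first one connects the local volumes with the traps.

**Lemma 1** *Let $0<\theta\le1/4$, $b=16/\theta$ and $t,v>0$. Then*

$$\big|\{V_t\le v\}\big|\le b^2v\,\mathcal N(t/b,bv).$$

*If $\mathcal N(t/b,bv)=0$, the set $\{V_t\le v\}$ is empty.*

In Lemmas 2 and 3, the parameters are those of the estimator, $\delta\le4\theta$, H1 and H2 hold, and $v_*=1/(n\delta^2)$.

**Lemma 2** *We have $\|D\|\le2\theta$ and $\|(I-S)r\|_\infty\le C\delta$.*

**Lemma 3** *Conditionally on the first $j-1$ batches, we can write*

$$\frac1{n_j}\sum_{i\in I_j}K(\cdot,X_i)W_i=K\big[\psi_2(r-\hat r_{j-1})\big]+\beta+\xi,\qquad\|\beta\|_\infty\le2a^3\delta_j,$$

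*where $\xi$ has the following properties.*

*(i) If $V_t>v_*/b$ everywhere, then $\sup_p\mathbb E\,\xi(p)^2\le C\delta_j^2$.*

*(ii) If also $\int e^{-bV_t/v_*}\,d\mu\le2bv_*$, then $\mathbb E\|K\xi\|_\infty^2\le C\delta_j^2$.*

**Lemma 4** *Let $\Omega$ be a $(\tau,v)$-trap, let $m\ge1$ be an integer, and put $t=\tau/(80m)$. There is a point $p$ such that*

$$P_{\tau/10}\mathbf 1_\Omega(p)\ge\tfrac34\qquad\text{and}\qquad G_t^m\mathbf 1_\Omega(p)\ge\tfrac34 .$$

*If $m=\lceil s/2\rceil$, then $G_t^m\mathbf 1_\Omega\in\Sigma(s,2^mt^{-s/2})$.*

**Lemma 5** *Let $\varphi_1,\dots,\varphi_k$ be continuous and nonnegative, with $\sum_i\varphi_i\le1$, $\int\varphi_i\,d\mu\le v$, and $\varphi_i(p_i)\ge3/4$ at some points $p_i$. Let*

$$0<\eta\le\tfrac16\min\Big\{1,\sqrt{\log(1+k)/(nv)}\Big\}.$$

*There are laws $Q_0,\dots,Q_k$ satisfying H1, with relative regression functions $6/5$ and $6/5+\eta\varphi_i$, such that every estimator has uniform risk at least $\eta/20$ under one of them. If $k=1$, the same holds for the risk at $p_1$.*

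**Proof of Theorems 3.1 and 3.2: upper bounds.** The trap $\mathcal M$ shows that $\delta\ge n^{-1/2}$ in both theorems, so $v_*\le1$. If $\delta>4\theta$, the relative error of $r_n\equiv1$ is at most $a\le C\delta$. Assume from now on that $\delta\le4\theta$, and recall that $L(t/b)^{s/2}=\delta$.

*Step 1: the local volumes.* For Theorem 3.1, take $\tau=t/b$ in (1). The first two entries of the minimum exceed $\Lambda_n=\delta/2$, so

$$\log\big(1+\mathcal N(t/b,v)\big)\le\frac v{4v_*}\qquad\text{for all }v>0. \tag{8}$$

Since $1/4<\log2$, it follows that $\mathcal N(t/b,v_*)=0$.

For Theorem 3.2, take $v=v_*$ in the definition of $\Lambda_n^0=\delta/2$. This gives $LT(v_*)^{s/2}\le\delta/2$, and again $\mathcal N(t/b,v_*)=0$.

In both cases Lemma 1 shows that $V_t>v_*/b$ everywhere. Under (8), it also gives

$$\int e^{-bV_t/v_*}d\mu=\frac b{v_*}\int_0^\infty e^{-bv/v_*}\big|\{V_t\le v\}\big|\,dv\le\frac{b^3}{v_*}\int_0^\infty v\,e^{-3bv/(4v_*)}\,dv\le2bv_* .$$

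For a random function $z$, define

$$\|z\|_*=\big(\mathbb E\|z\|_\infty^2\big)^{1/2}\ \text{ for Theorem 3.1},\qquad\|z\|_*=\sup_p\big(\mathbb E\,z(p)^2\big)^{1/2}\ \text{ for Theorem 3.2}.$$

In both cases $\|Hz\|_*\le\|H\|\,\|z\|_*$ for every deterministic signed kernel $H$. In the second case this is Minkowski's integral inequality. Lemma 3 therefore gives $\|K\xi\|_*\le C\delta_j$ at step $j$.

*Step 2: the contraction.* Write $e_j=r-\hat r_j$ and $\gamma=(I-S)r$. From (6), Lemma 3 and $S=K+D$,

$$r-\tilde r_j=\gamma+De_{j-1}+K\big[(1-\psi_2/a)e_{j-1}\big]-\frac{\beta+\xi}a .$$

Since $r=\gamma+Kr+Dr$, it follows that

$$r-K\tilde r_j-D\hat r_{j-1}=(I+K)(\gamma+De_{j-1})+K^2\big[(1-\psi_2/a)e_{j-1}\big]-\frac{K\beta+K\xi}a . \tag{9}$$

By H1, $0\le1-\psi_2/a\le1-a^{-2}=1-8\theta$ almost everywhere. By H2, the clipping $\Pi$ does not increase the error at any point. Hence (9) and Lemma 2 give

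$$\|e_j\|_*\le(4\theta+1-8\theta)\|e_{j-1}\|_*+C\delta_j=\varrho\|e_{j-1}\|_*+C\delta_j . \tag{10}$$

We have $\|e_0\|_*\le a$, $\varrho^J\le\delta$ and $\delta_j\le C\delta\varrho^{-(J-j)/2}$. Iterating (10) yields

$$\|e_J\|_*\le a\delta+C\delta\sum_{j=1}^J\varrho^{(J-j)/2}\le C\delta .$$

Finally $|r_n/r-1|\le a|e_J|$. ∎

**Proof of Theorems 3.1 and 3.2: lower bounds.** Let $\Omega_1,\dots,\Omega_k$ be disjoint $(\tau,v)$-traps. Put $t=\tau/(80m)$ and $\varphi_i=G_t^m\mathbf 1_{\Omega_i}$. Since $G_t$ is a symmetric Markov kernel, $\sum_i\varphi_i\le1$ and $\int\varphi_i\,d\mu\le v$. Lemma 4 provides points $p_i$ with $\varphi_i(p_i)\ge3/4$. Take

$$\eta=\tfrac16\min\Big\{1,\ 2^{-m}Lt^{s/2},\ \sqrt{\log(1+k)/(nv)}\Big\}.$$

By Lemma 4 the functions $6/5+\eta\varphi_i$ satisfy H2, so Lemma 5 gives $R_n\ge\eta/20$. Taking the supremum over $\tau$, $v$ and $k\le\mathcal N(\tau,v)$ proves $R_n\ge c\Lambda_n$. Taking $k=1$ and the supremum over $v$ and $\tau<T(v)$ proves $R_n^0\ge c\Lambda_n^0$. ∎

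**Proof of Corollary 3.3.** Assume (ii). By monotonicity, $\Lambda_n^0\le\max\{LT(v)^{s/2},(nv)^{-1/2}\}$ for every $v\le1$. The choice $v=\min\{v_0,(L^2n)^{-\nu/(2s+\nu)}\}$ and Theorem 3.2 give (i).

Assume (i), and let $0<v\le1$ and $0<\tau<T(v)$. Choose $n\ge1/v$, and put $\delta=(nv)^{-1/2}$ and $L=\delta\tau^{-s/2}$. Then $\Lambda_n^0\ge\delta$. Theorem 3.2 and (i), divided by $\delta$, give

$$c\le C_1\big[(v\tau^{-\nu/2})^{s/(2s+\nu)}+v^{1/2}\big].$$

When $v^{1/2}\le c/(2C_1)$, this implies $\tau\le C_2v^{2/\nu}$, with $C_2$ independent of $\mathcal M$. ∎

**Proof of Corollary 4.1.** Fix $v_0\le1$. If $\tau>T(v_0)$, every $(\tau,v)$-trap has volume greater than $v_0$. Then $\mathcal N(\tau,v)=0$ for $v\le v_0$, and $\mathcal N(\tau,v)\le1/v_0$ for all $v$. So every term in (1) is at most $\max\{LT(v_0)^{s/2},\chi(v_0)\}$. This proves $\Lambda_n\le\bar\Lambda_n$.

Now let $\mathcal M$ be homogeneous and $0<\eta<\bar\Lambda_n$. There is $v\le1$ with $\chi(v)\ge\eta$ and $LT(v)^{s/2}>\eta$. Indeed, take $v=1$ if $\chi(1)\ge\eta$, and otherwise solve $\chi(v)=\eta$. Thus a $(\tau,v)$-trap $\Omega$ exists with $L\tau^{s/2}=\eta$.

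Apply Lemma 4 with $m=1$ and $t=\tau/80$, and (4) with $\theta=1/4$. At some point $p$,

$$\tfrac34\le G_t\mathbf 1_\Omega(p)\le\tfrac14+v/V_t(p),$$

so $V_t(p)\le2v$. The function $V_t$ is invariant under isometries, hence constant. Lemma 1 with $b=64$ then gives

$$k:=\mathcal N(t/64,128v)\ge\frac1{8192\,v}.$$

By Bernoulli's inequality, $\log(1+1/v)\le8192\log(1+k)$. Inserting this in (1) gives $\Lambda_n\ge c\eta$. Theorem 3.1 completes the proof. ∎

**Proof of Corollary 4.2.** We recall the comparison argument of [Talenti, 1976]; see [Colladay et al., 2018] for manifolds. Define $\mathcal I$ by $\mathcal I(v_d(\alpha))=v_d'(\alpha)$. Under $\mathrm{Ric}\ge(d-1)g$, the Lévy–Gromov inequality [Gromov, 1999, Appendix C] states that a smooth domain of normalized volume $w$ has boundary area at least $\mathcal I(w)$. Here and below, area is divided by the total volume.

Let $\Omega$ be a smooth open set with $|\Omega|\le v<1$. The function $u(p)=\mathbb E_p\sigma_\Omega$ solves $-\Delta u=1$ and vanishes on $\partial\Omega$. Put $w(z)=|\{u>z\}|$. For almost every $z\in(0,\max u)$, the divergence theorem and the coarea formula give

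$$\int_{\{u=z\}}|\nabla u|=w(z),\qquad\int_{\{u=z\}}|\nabla u|^{-1}\le-w'(z).$$

By the Cauchy–Schwarz inequality, $\mathcal I(w)^2\le-ww'$. Integrating in $z$,

$$\max u\le\int_0^v\frac{w\,dw}{\mathcal I(w)^2}.$$

Exhaustion by smooth open sets extends this bound to every open $\Omega$ with $|\Omega|\le v$.

For $v=v_d(\vartheta)$ the right side equals $\int_0^\vartheta v_d/v_d'$. Solving the radial equation shows that this is the mean exit time from the centre of a cap. This proves the formula on the sphere, and also $T_{\mathcal M}\le T_{\mathbb S^d}$. By Corollary 4.1,

$$R_n(\mathcal M)\le C\bar\Lambda_n(\mathcal M)\le C\bar\Lambda_n(\mathbb S^d)\le C'R_n(\mathbb S^d).\qquad∎$$

**Proof of Corollary 4.3.** (i) Let $\Lambda_n'$ be the right side of (7). By Theorem 3.1 it suffices to compare $\Lambda_n'$ with $\Lambda_n$.

*Balls are traps.* Let $h\le\kappa^{-1/2}$ and $\rho=d_g(p,\cdot)$. Laplacian comparison gives

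$$\Delta\rho^2\le2+2(d-1)(1+\sqrt\kappa\rho)\le4d$$

on $B(p,h)$ away from the cut locus. The cut locus contributes a nonincreasing term to Itô's formula for $\rho(Z_u)$, see [Hsu, 2002, Sections 3.4 and 3.5]. Optional stopping therefore gives $\mathbb E_p\sigma_{B(p,h)}\ge h^2/(4d)$. Hence $\mathcal N(h^2/(4d),v)\ge\mathcal B(h,v)$, and $\Lambda_n'$ is at most a constant times $\Lambda_n$.

*Traps give balls.* Since $L\ge\kappa^{s/2}$, we may restrict (1) to $\tau\le1/\kappa$. Let $\Omega_1,\dots,\Omega_k$ be disjoint $(\tau,v)$-traps, with points $p_i$ from Lemma 4, and put $h^2=\tau/10$. The Harnack inequality of [Li and Yau, 1986] implies that

$$P_{h^2}\phi(p)\le C_d\,P_{2h^2}\phi(q)\qquad\text{for }\phi\ge0,\quad d_g(p,q)\le2h,\quad\kappa h^2\le1 .$$

Thus $P_{2h^2}\mathbf 1_{\Omega_i}\ge c_d$ on $B(p_i,2h)$. Integrating gives $|B(p_i,h)|\le v/c_d$.

Since $\sum_iP_{2h^2}\mathbf 1_{\Omega_i}\le1$, each point lies in at most $1/c_d$ of the balls $B(p_i,2h)$. Greedy selection yields at least $c_dk$ of the points $p_i$ at mutual distance at least $2h$. So $\mathcal B(h,v/c_d)\ge c_dk$. By Bernoulli's inequality, $\Lambda_n$ is at most a constant times $\Lambda_n'$.

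(ii) The upper bound follows from (i), because the class is contained in $\Sigma(2,dL)$.

For the lower bound we use a theorem of [Tam, 2010]. Consider a complete noncompact manifold with sectional curvatures in $[-1,1]$, and let $\rho$ be the distance from any given point. There is a smooth function $u$ with $\rho\le u\le\rho+C_0$ and $|\nabla u|,|\nabla^2u|\le C_0$, where $C_0\ge1$ depends only on the dimension.

Let $h\le\kappa^{-1/2}$ and $\ell=h/(2C_0)$. Apply the theorem to $(\mathcal M,\ell^{-2}g)\times\mathbb R$, restrict to the totally geodesic slice $\mathcal M\times\{0\}$, and multiply by $\ell$. For each $p$ we obtain a smooth function $u_p$ on $\mathcal M$ with

$$d_g(p,\cdot)\le u_p\le d_g(p,\cdot)+h/2,\qquad|\nabla u_p|\le C_0,\qquad|\nabla^2u_p|\le C_0/\ell .$$

Fix a smooth $\zeta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. Then $\zeta(u_p/h)$ equals $1$ at $p$, vanishes outside $B(p,h)$, and has Hessian at most $C_dh^{-2}$. Apply Lemma 5 to these functions for a family of disjoint balls, with the additional restriction $\eta\le Lh^2/C_d$. ∎

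### 5.1 Appendix

**Proof of Lemma 1.** Let $F=\{V_t\le v\}$. We may assume that $F$ is nonempty and that $\mathcal N(t/b,bv)$ is finite.

Start with $U_0=\emptyset$. As long as there is $p_i\in F$ with $G_t\mathbf 1_{U_{i-1}}(p_i)\le\theta/2$, put

$$U_i=U_{i-1}\cup A_{p_i},\qquad u_i=G_t\mathbf 1_{U_i\setminus U_{i-1}} .$$

At least one step is possible. By (5) and the symmetry of $G_t$,

$$u_i(p_i)\ge\theta/2,\qquad\int u_i\,d\mu\le v,\qquad\sum_iu_i\le1 .$$

Suppose that $k$ steps have been made. We claim that there are at least $k/b$ disjoint $(t/b,bv)$-traps.

Form a random set $H\subset\{1,\dots,k\}$ by keeping each index independently with probability $\theta/8$. Call $i\in H$ *good* if

$$\sum_{l\in H\setminus\{i\}}u_l(p_i)\le\theta/4 .$$

Given $i\in H$, this sum has mean at most $\theta/8$, so $i$ is good with conditional probability at least $1/2$. Hence some choice of $H$ has at least $\theta k/16=k/b$ good indices. Fix such an $H$. For good $i$ put

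$$z_i=u_i-\sum_{l\in H\setminus\{i\}}u_l,\qquad\Omega_i=\{z_i>\theta/8\}.$$

The sets $\Omega_i$ are open. They are disjoint because $z_i+z_l\le0$ for $i\ne l$. Since $z_i\le u_i$, Markov's inequality gives $|\Omega_i|\le8v/\theta\le bv$.

We have $z_i=G_t\phi_i$ with $|\phi_i|\le1$, and $z_i(p_i)\ge\theta/4$. Let $\sigma=\sigma_{\Omega_i}$. If $\mathbb E_{p_i}\sigma<\infty$, then $z_i(Z_\sigma)\le\theta/8$, and (3) gives

$$\frac\theta8\le z_i(p_i)-\mathbb E_{p_i}z_i(Z_\sigma)\le\frac2t\,\mathbb E_{p_i}\sigma .$$

So in all cases $\mathbb E_{p_i}\sigma\ge t/b$, which proves the claim.

The case $k=1$ shows that $\mathcal N(t/b,bv)\ge1$, which is the second assertion of the lemma. The claim also shows that the construction stops after some $k\le b\,\mathcal N(t/b,bv)$ steps. At that stage $F\subset\{G_t\mathbf 1_{U_k}>\theta/2\}$. Therefore

$$|F|\le\frac{2|U_k|}\theta\le\frac{2kv}\theta\le b^2v\,\mathcal N(t/b,bv).\qquad∎$$

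**Proof of Lemma 2.** Put $\epsilon=t/t'=2^{-m}\theta$. By (2), $(I-G_t)G_{t'}=\epsilon G_t(I-G_{t'})$. Summing a geometric series,

$$S-G_t=(I-G_t)\big[I-(I-G_{t'})^{m-1}\big]=\epsilon\,G_t\sum_{i=1}^{m-1}(I-G_{t'})^i .$$

This operator has norm at most $2^m\epsilon=\theta$. Together with (4), this gives $\|D\|\le2\theta$.

The same identity gives $I-G_t=\big(I-(1-\epsilon)G_t\big)(I-G_{t'})$. Hence

$$\|(I-S)r\|_\infty\le2\|(I-G_{t'})^mr\|_\infty\le2L(t')^{s/2}=2(b/\epsilon)^{s/2}\delta.\qquad∎$$

**Proof of Lemma 3.** Conditionally on the earlier batches, $\hat r_{j-1}$ is a fixed function with values in $[1/a,a]$. Let $U=Y^{-1}-\hat r_{j-1}(X)Y^{-2}$, and let $W$ be its clipped version. Almost everywhere,

$$f\,\mathbb E[U|X=\cdot\,]=\psi_2(r-\hat r_{j-1}),\qquad f\,\mathbb E[U^2|X=\cdot\,]\le2a^3 . \tag{11}$$

The second relation follows from $U^2\le Y^{-2}+a^2Y^{-4}$ and H1. Define

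$$\beta(p)=\mathbb E\big[K(p,X)(W-U)\big],\qquad\xi(p)=\frac1{n_j}\sum_{i\in I_j}K(p,X_i)W_i-\mathbb E\big[K(p,X)W\big].$$

Since $|W-U|\le\delta_jU^2$, we have $\|\beta\|_\infty\le2a^3\delta_j$.

By (4) and (11), the variable $K(p,X)W$ has second moment at most $2a^3/V_t(p)$ and absolute value at most $1/(\delta_jV_t(p))$. As $n_j\delta_j^2=1/v_*$,

$$\mathbb E\,\xi(p)^2\le2a^3\delta_j^2\,\frac{v_*}{V_t(p)},$$

which proves (i).

For (ii), Bernstein's inequality gives, for $z\ge1$ and $c_1=1/(6a^3)$,

$$\mathbb P\big(|\xi(p)|>z\delta_j\big)\le2\exp\Big(-\frac{z^2V_t(p)/v_*}{4a^3+4z/3}\Big)\le2e^{-c_1zV_t(p)/v_*}.$$

Integrate this tail and use $V_t/v_*>1/b$. For $z\ge2b/c_1$ we obtain

$$\mathbb E\big(|\xi(p)|/\delta_j-z\big)_+\le\frac{2b}{c_1}\,e^{-bV_t(p)/v_*}\,e^{-c_1z/(2b)}. \tag{12}$$

Since $\|K\|\le1$ and $0\le K(p,q)\le b/v_*$,

$$\frac{\|K\xi\|_\infty}{\delta_j}\le z+\frac b{v_*}\int\big(|\xi|/\delta_j-z\big)_+\,d\mu . \tag{13}$$

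The right side contains no supremum over the manifold, so no covering estimate is needed. By (12) and the hypothesis of (ii), its last term has mean at most $Ce^{-c_1z/(2b)}$. Markov's inequality gives

$$\mathbb P\big(\|K\xi\|_\infty>(z+1)\delta_j\big)\le Ce^{-c_1z/(2b)}\qquad\text{for }z\ge2b/c_1 .$$

Integrating this tail proves (ii). ∎

**Proof of Lemma 4.** Put $u=\tau/10$ and $\omega=\sup_p\mathbb P_p(\sigma_\Omega>u)$. The Markov property gives $\mathbb P_p(\sigma_\Omega>ku)\le\omega^k$. If $\omega<1$, it follows that $\tau\le u/(1-\omega)$. Thus $\omega\ge9/10$, and some $p$ satisfies $\mathbb P_p(\sigma_\Omega>u)\ge7/8$. In particular $P_u\mathbf 1_\Omega(p)\ge3/4$.

Let $\Gamma$ be a sum of $m$ independent exponential variables of mean $t$, independent of the Brownian motion. Then $\mathbb P(\Gamma>u)\le mt/u=1/8$, so

$$G_t^m\mathbf 1_\Omega(p)=\mathbb P_p(Z_\Gamma\in\Omega)\ge\tfrac78-\tfrac18=\tfrac34 .$$

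Finally, (2) gives $(I-G_w)^mG_t^m=(w/t)^mG_w^m(I-G_t)^m$. Since $s/2\le m$,

$$\big\|(I-G_w)^mG_t^m\mathbf 1_\Omega\big\|_\infty\le2^m\min\{1,(w/t)^m\}\le2^m(w/t)^{s/2}.\qquad∎$$

**Proof of Lemma 5.** Put $r^{(0)}=6/5$ and $r^{(i)}=6/5+\eta\varphi_i$. These functions take values in $[6/5,7/5]$. Under $Q_i$, let $X$ have law $\mu$ and let $Y\in\{1,2\}$, with

$$Q_i(Y=1|X=p)=\pi\big(r^{(i)}(p)\big),\qquad\pi(x)=\frac{2-x}{3x-2}.$$

The relative regression function is $2(1+\pi)/(1+3\pi)=r^{(i)}$. Also $1/4\le\psi_2\le1$ and $\psi_4\le1$, so H1 holds.

We have $\pi(6/5)=1/2$ and $|\pi'|\le2$ on $[6/5,7/5]$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence,

$$\mathrm{KL}\big(Q_i^{\otimes n},Q_0^{\otimes n}\big)\le16n\eta^2\int\varphi_i^2\,d\mu\le16n\eta^2v\le\tfrac12\log(1+k).$$

For $l\ne i$ we have $\varphi_l(p_i)\le1/4$. So the functions $r^{(i)}$ are at mutual uniform distance at least $\eta/2$, and for any estimator $\hat r$ the events $E_i=\{\|\hat r-r^{(i)}\|_\infty<\eta/4\}$ are disjoint. Birgé's inequality [Massart, 2007, Corollary 2.18] states that, for disjoint events,

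$$\min_{0\le i\le k}Q_i^{\otimes n}(E_i)\le\max\Big\{\frac{2e}{2e+1},\ \frac{\max_i\mathrm{KL}(Q_i^{\otimes n},Q_0^{\otimes n})}{\log(1+k)}\Big\}.$$

Under some $Q_i$, the uniform relative error is therefore at least $5\eta/28$ with probability at least $1/(2e+1)$. Its root mean square is then at least $\eta/20$. For $k=1$, the same argument applies to the events $\{|\hat r(p_1)-r^{(i)}(p_1)|<\eta/4\}$. ∎
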